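\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{fullpage}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\FI}{\mathcal{I}}

\title{The Least Possible Gap in Multi-Issue Final-Offer Arbitration with Log-Concave Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close together an arbitration rule can bring two simultaneous final offers in the zero-sum, risk-neutral model with $n$ quantitative issues. We allow every rule whose award lies between the offers on each issue and whose equilibrium award stays within bounded expected distance of the arbiter's fair settlement as the prior is translated. For every log-concave prior we find the least possible gap between the offers, mixed strategies included, and attain it with a whole-package rule in pure strategies. For the uniform prior on $[-1,1]^n$ the least gap is $2$, while Euclidean whole-package arbitration needs at least order $\sqrt n$ and issue-by-issue arbitration needs $2n$. For many independent issues with a common smooth, symmetric, strongly log-concave density, a closest-offer rule has a unique equilibrium and is asymptotically optimal.
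\end{abstract}

\section{Introduction}
Parties who take a dispute to an arbiter adapt their demands to the rule that he is known to follow. Stevens~\citeyearpar{stevens1966} proposed \textit{Final-Offer Arbitration (FOA)}, in which the award must be one of the two submitted offers, in the hope that the fear of losing would pull the offers together. Much of the theory of FOA concerns how far this hope is justified.

Crawford~\citeyearpar{crawford1979} showed that the arbiter's own view of a fair settlement prevails when the parties know it. Farber~\citeyearpar{farber1980}, Chatterjee~\citeyearpar{chatterjee1981}, and Brams and Merrill~\citeyearpar{brams1983} found that uncertainty about this view keeps the offers apart. In the single-issue zero-sum model, the pure equilibrium offers differ by the reciprocal of the prior density at its median. Combined arbitration \citep{brams1986} and amended FOA \citep{zeng2003} can restore convergence, but they do so by permitting awards outside the range of the two offers.

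With several issues there are many more rules to choose from. The arbiter may decide \textit{Issue-by-Issue (IBI)} or select a \textit{Whole Package (WP)}, and he may compare packages in many ways. Wittman~\citeyearpar{wittman1986} gave conditions for a multi-issue equilibrium to exist. Powers~\citeyearpar{powers2015}, whose paper is our starting point, solved the WP game with two positively correlated normal issues and Euclidean distance. He argued that WP elicits reasonable offers and serves the aims of FOA better than IBI, and he pointed to other distances and to $n$ issues as further cases. These analyses fix a rule and then solve the game. We take up the question behind the comparison: \emph{which rule brings the offers closest together, and how close is that?}

We answer it for any number of issues and any log-concave prior density $f$, within the zero-sum model. We admit every rule whose award lies between the offers on each issue and follows the merits of the case up to a bounded expected error. The least possible gap between the offers, summed over the issues, is
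\[
\Gamma=\max_{h\ne0}\frac{h_1+\dots+h_n}{\frac12\int|h\cdot\nabla f|},
\]
with the denominator read as a total variation when $f$ is not smooth. No choice of distance, grouping of issues, compromise or randomization does better, and an explicit WP rule attains $\Gamma$ in pure strategies (Theorem~\ref{thmMain}). Its equilibrium is unique when $f$ is symmetric or everywhere positive. Without log-concavity we still determine exactly which gaps a translation-invariant WP rule can produce (Theorem~\ref{thmGeneral}).

It follows that the equilibrium found by Powers has the least gap of any admissible rule. This is owed to the normal prior. Under the uniform prior on a cube, $\Gamma$ is the same for $n$ issues as for one, while the gap under any Euclidean or Mahalanobis distance grows at least like $\sqrt n$ (Section~\ref{secCompare}). Finally, suppose there are many independent issues with a common smooth, symmetric, strongly log-concave density. Then the optimum is approached by an arbiter who simply picks the closer offer, provided he measures closeness by log-likelihood (Theorem~\ref{thmDistance}).

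Several ingredients have precedents. Gibbons~\citeyearpar{gibbons1988} studied an arbiter who infers the parties' information from their offers, and our rule discounts the offers in that spirit. Checking the reports of two opposed, informed parties against each other appears in \citet{mylovanov2013}, and deterring a deviation whose author is unknown is a theme of \citet{legros1993}. Our lower bound is a relative of the Cram\'er--Rao inequality and of the bound on gross-error sensitivity in robust estimation \citep{hampel1986}. Recent work on choosing between two interested speakers, such as \citet{kattwinkel2026} and \citet{horner2026}, concerns speakers who want to be chosen, whereas here the offers themselves set the stakes. To our knowledge the least gap over all rules has not been determined before, even for one issue.

\section{Multi-Issue Arbitration Rules}
There are $n$ issues, each measured in money. For $x\in\R^n$ let $s(x)=x_1+\dots+x_n$, let $|x|$ be the Euclidean norm, and let $\one=(1,\dots,1)$. The arbiter's fair settlement is
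\[
\xi=\theta+\eps ,
\]
where $\eps$ has mean zero and density $f$. Both players know $f$ and the vector $\theta\in\R^n$, which represents the merits of the case, but neither observes $\eps$. We call $f$ \emph{symmetric} if $f(-x)=f(x)$.

Player I, the minimizer, and Player II, the maximizer, simultaneously submit offers $\ba,\bb\in\R^n$. A \textbf{rule} is a Borel function $A=A(\ba,\bb,\xi,U)\in\R^n$, where $U$ is an independent uniform random variable, such that
\[
\min\{a_j,b_j\}\le A_j\le\max\{a_j,b_j\},\qquad j=1,\dots,n.
\]
The arbiter is committed to the rule. It may be tailored to $f$, but it cannot depend on $\theta$. A rule is WP if always $A\in\{\ba,\bb\}$. It is \textbf{invariant} if adding one vector to each of $\ba,\bb,\xi$ adds that vector to $A$. The usual IBI rule is invariant, as is the WP rule under any norm.

The expected payment from I to II is
\[
K_\theta(\ba,\bb)=E\,s\big(A(\ba,\bb,\theta+\eps,U)\big).
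\]
A mixed strategy is a probability measure on $\R^n$ with finite first moment. A pair $(\mu,\nu)$ is an equilibrium if $K_\theta(\mu,\bb)\le K_\theta(\mu,\nu)\le K_\theta(\ba,\nu)$ for all $\ba,\bb$. The \textbf{gap} of this equilibrium is
\[
E\|\bb-\ba\|_1=\sum_jE|b_j-a_j|,
\]
the expected amount still in dispute once the offers are made.

A \emph{procedure} is a rule together with one of its equilibria for each $\theta$. Its gap is the supremum over $\theta$ of the gaps of these equilibria. It is \textbf{responsive} if, in these equilibria,
\[
\sup_\theta E\|A-\xi\|_1<\infty .
\]
Some requirement of this kind is needed, since an arbiter who always picks the offer nearer the origin obtains a gap of zero by ignoring the case. For invariant rules it costs nothing: translating any one equilibrium produces a responsive procedure with the same gap.

\section{Properties of the Prior}
The gap will be governed by how well the arbiter can tell $f$ from its translate $f_\delta(x)=f(x-\delta)$. For $\delta\in\R^n$ and $\lambda\in\R$ define
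\[
\tau(\delta)=\frac12\int|f-f_\delta|,\qquad
\omega(\delta,\lambda)=\int\min\{f,e^\lambda f_\delta\}.
\]
Then $\omega(\delta,0)=1-\tau(\delta)$, and $\tau(\delta)\to0$ as $\delta\to0$. Also $\tau(\delta)>0$ for $\delta\ne0$, because a density cannot be periodic. For $p\in[0,1]$ we always write $q=1-p$, and we put
\begin{equation}\label{eqKappa}
\kappa_p(\delta)=\sup_{\lambda}\frac{\omega(\delta,\lambda)}{q+pe^\lambda}.
\end{equation}
Since $\omega(\delta,\lambda)\le\min\{1,e^\lambda\}$, we have $1-\tau(\delta)\le\kappa_p(\delta)\le1$.

A \emph{test} is a Borel function $\chi:\R^n\to[0,1]$, read as the probability of deciding for $f_\delta$. Its errors are $\alpha=\int(1-\chi)f_\delta$ and $\beta=\int\chi f$. Every test satisfies
\begin{equation}\label{eqNP}
\beta+e^\lambda\alpha=\int\big(\chi f+(1-\chi)e^\lambda f_\delta\big)\ge\omega(\delta,\lambda).
\end{equation}
The first property is a form of the Neyman--Pearson lemma.

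\begin{lemma}\label{lemTest}
Let $f$ be any density and let $p\in[0,1]$.
\begin{enumerate}
\item[(i)] If a test has $\alpha\le pk$ and $\beta\le qk$, then $\kappa_p(\delta)\le k$.
\item[(ii)] There are tests $\chi_\delta(x)$, jointly Borel in $(\delta,x)$, with $\alpha=p\kappa_p(\delta)$ and $\beta=q\kappa_p(\delta)$.
\item[(iii)] If $0<p<1$ and $\delta\ne0$, then $\kappa_p(\delta)<1$.
\item[(iv)] If $f$ is symmetric, then $\kappa_{1/2}=1-\tau$. For $p=\frac12$ we may then take $\chi_\delta=1,\frac12,0$ according as $f_\delta$ is greater than, equal to or less than $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from (\ref{eqNP}).

For (ii) with $p=0$, use the indicator of $\{f_\delta>0\}$. Then $\alpha=0$ and $\beta=\lim_{\lambda\to\infty}\omega(\delta,\lambda)=\kappa_0(\delta)$. With $p=1$, use the indicator of $\{f=0\}$. Then $\beta=0$ and $\alpha=\lim_{\lambda\to-\infty}e^{-\lambda}\omega(\delta,\lambda)=\kappa_1(\delta)$.

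Now let $0<p<1$. Put $R=f_\delta/(f+f_\delta)$, with $0/0=0$, and let $Q$ be the distribution with density $pf+qf_\delta$. Let $r$ be the least number with $Q(R\le r)\ge p$. Set $\chi_\delta=1$ where $R>r$, $\chi_\delta=0$ where $R<r$, and
\[
\chi_\delta=\frac{Q(R\le r)-p}{Q(R=r)}\quad\text{where }R=r .
\]
These formulas are jointly Borel and give $\int\chi_\delta\,dQ=q$, which says that $p\beta=q\alpha$. Thus $(\alpha,\beta)=(pk,qk)$ for some $k$, and $k\ge\kappa_p(\delta)$ by (i). If $r=0$ then $\alpha=0$, and if $r=1$ then $\beta=0$. In both cases $k=\kappa_p(\delta)=0$. Otherwise (\ref{eqNP}) is an equality at $e^\lambda=(1-r)/r$, so $k=\kappa_p(\delta)$ and the supremum in (\ref{eqKappa}) is attained. This proves (ii).

It also proves (iii), since each ratio in (\ref{eqKappa}) is less than $1$. For $\lambda\ne0$ we have $\min\{1,e^\lambda\}<q+pe^\lambda$, and for $\lambda=0$ we have $\tau(\delta)>0$.

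For (iv), the reflection $x\mapsto\delta-x$ exchanges $f$ and $f_\delta$. The stated test therefore has $\alpha=\beta=\omega(\delta,0)/2$, and (i) gives $\kappa_{1/2}\le1-\tau$.
\end{proof}

Log-concavity enters through the theorem of Pr\'ekopa~\citeyearpar{prekopa1973}: integrating a log-concave function over some of its variables leaves a log-concave function of the others. If $f$ is log-concave, then so is $\min\{f(x),e^\lambda f(x-\delta)\}$ as a function of $(x,\delta,\lambda)$. Hence
\[
L(\delta,\lambda)=-\log\omega(\delta,\lambda)
\]
is convex. It is finite near the origin and vanishes there. Its directional derivative $L'(h,\lambda)=\lim_{t\downarrow0}L(th,t\lambda)/t$ is therefore finite and sublinear, and $L'\le L$.

\begin{lemma}\label{lemJ}
Let $f$ be log-concave. Then $J(h)=\lim_{t\downarrow0}\tau(th)/t$ is a norm, and $\tau\le J$. If $n=1$, then $J(h)=|h|\,\|f\|_\infty$. If $f$ is locally Lipschitz, then $J(h)=\frac12\int|h\cdot\nabla f|$.
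\end{lemma}
\begin{proof}
We have $J(h)=L'(h,0)$, so $J$ is finite and sublinear. It is even because $\tau$ is. Let $|h|=1$. On the line through $x\in h^\perp$ in direction $h$, the set $\{f>y\}$ is an interval, of length $\ell(x,y)$ say. Integrating over lines and levels gives
\[
\frac{\tau(th)}t=\int_{h^\perp}\int_0^\infty\min\Big\{1,\frac{\ell(x,y)}t\Big\}\,dy\,dx .
\]
The right side increases as $t$ decreases. Hence $J\ge\tau$, and $J$ is a norm. The limit is the integral over $h^\perp$ of the essential supremum of $f$ on each line. Both formulas follow, since $f$ is unimodal on lines.
\end{proof}

For log-concave $f$ we now define
\begin{equation}\label{eqGamma}
\Gamma=\max_{h\ne0}\frac{s(h)}{J(h)}\in(0,\infty).
\end{equation}
This constant involves only infinitesimal translations. The next lemma shows that it controls all translations, with one value of $p$ serving every direction.

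\begin{lemma}\label{lemOneP}
Let $f$ be log-concave and $G\ge\Gamma$. There is $p\in[0,1]$ such that
\begin{equation}\label{eqExp}
\kappa_p(\delta)\le e^{-s(\delta)/G}\quad\text{for all }\delta\in\R^n .
\end{equation}
We may take $0<p<1$ if $G>\Gamma$ or if $f$ is everywhere positive, and $p=\frac12$ if $f$ is symmetric.
\end{lemma}
\begin{proof}
On the subspace $\lambda=0$, the linear function $s(h)/\Gamma$ is dominated by $L'$. By the Hahn--Banach theorem there is a real $p$ with
\begin{equation}\label{eqSupport}
s(\delta)/\Gamma-p\lambda\le L'(\delta,\lambda)\le L(\delta,\lambda)\quad\text{for all }\delta,\lambda .
\end{equation}
As $L(0,\lambda)=\max\{0,-\lambda\}$, we must have $0\le p\le1$. By convexity of the exponential,
\[
\omega(\delta,\lambda)\le e^{p\lambda}e^{-s(\delta)/\Gamma}\le(q+pe^\lambda)e^{-s(\delta)/\Gamma},
\]
which is (\ref{eqExp}) for $G=\Gamma$.

We also have $-\lambda/2\le L(\delta,\lambda)$, since $\omega\le\min\{1,e^\lambda\}$. If $G>\Gamma$, average (\ref{eqSupport}) and this inequality with weights $\Gamma/G$ and $1-\Gamma/G$. The same argument then gives (\ref{eqExp}) with a value of $p$ in $(0,1)$. If $f$ is everywhere positive then $\kappa_0=\kappa_1=1$, so (\ref{eqExp}) forces $0<p<1$. If $f$ is symmetric then $\kappa_{1/2}=1-\tau\le\kappa_p$, so $p$ may be replaced by $\frac12$.
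\end{proof}

\section{A Lower Bound on the Gap}
In a responsive procedure the value of the game moves with $\theta$. The offers must leave the arbiter enough room to produce this movement. The following lemma makes this precise without assuming that the rule is continuous or that the equilibria depend regularly on $\theta$.

\begin{lemma}\label{lemLower}
Let $h\in\R^n$ and let $N$ be a seminorm. Suppose a rule satisfies
\begin{equation}\label{eqSens}
|K_{\theta+th}(\ba,\bb)-K_\theta(\ba,\bb)|\le|t|\,N(\bb-\ba)\quad\text{for all }\theta,t,\ba,\bb .
\end{equation}
Then every responsive procedure that uses this rule and has a finite gap satisfies
\[
\sup_\theta E\,N(\bb-\ba)\ge s(h).
\]
\end{lemma}
\begin{proof}
Let $(\mu_t,\nu_t)$ be the equilibrium at $\theta=th$ and let $v(t)$ be its value. Write $N(\mu,\nu)=\iint N(\bb-\ba)\,d\mu(\ba)\,d\nu(\bb)$. We match Player I's strategy from one case against Player II's from another. The equilibrium conditions and (\ref{eqSens}) give
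\begin{equation}\label{eqCross}
v(t')-v(t)\le K_{t'h}(\mu_t,\nu_{t'})-K_{th}(\mu_t,\nu_{t'})\le|t'-t|\,N(\mu_t,\nu_{t'})
\end{equation}
for all real $t,t'$.

Both $\|\ba-A\|_1$ and $\|\bb-A\|_1$ are at most $\|\bb-\ba\|_1$. Since the procedure is responsive and has a finite gap, $E\|\ba-\theta\|_1$ and $E\|\bb-\theta\|_1$ are bounded in $\theta$. Thus $N(\mu_t,\nu_{t'})$ is locally bounded, and by (\ref{eqCross}) the function $v$ is locally Lipschitz.

Give the mixed strategies the Wasserstein-$1$ metric. The resulting space is separable, and $N(\mu,\nu)$ is continuous on it. The set of triples $(t,\mu_t,\nu_t)$ is a subset of a separable metric space, so it has at most countably many isolated points. For every other $t$ there are $t_k\to t$ with $t_k\ne t$, $\mu_{t_k}\to\mu_t$ and $\nu_{t_k}\to\nu_t$. Applying (\ref{eqCross}) to $(t,t_k)$ and to $(t_k,t)$, we obtain
\[
|v'(t)|\le N(\mu_t,\nu_t)\quad\text{for almost every }t .
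\]
Hence $v(T)-v(0)\le T\sup_tN(\mu_t,\nu_t)$ for $T>0$. By responsiveness $v(T)-Ts(h)$ is bounded. Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{lemma}\label{lemAllRules}
If $f$ is log-concave, every responsive procedure has gap at least $\Gamma$.
\end{lemma}
\begin{proof}
For fixed offers, $s(A)$ lies in an interval of length $\|\bb-\ba\|_1$. Moving $\theta$ by $th$ therefore changes its expectation by at most $\tau(th)\|\bb-\ba\|_1$. By Lemma~\ref{lemJ}, condition (\ref{eqSens}) holds with $N(x)=J(h)\|x\|_1$. So the gap is at least $s(h)/J(h)$ for every $h\ne0$.
\end{proof}

\section{Optimality of a Whole-Package Rule}
Fix $G>0$ and $p\in[0,1]$, and let $\bd=(G/n)\one$. The \textbf{allowance rule} with parameters $(G,p)$ is defined as follows. The arbiter removes a fixed allowance for exaggeration from each offer, obtaining two claims about $\theta$,
\[
\hat\ba=\ba+q\bd,\qquad\hat\bb=\bb-p\bd .
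\]
He then tests one claim against the other. With $\delta=\hat\bb-\hat\ba$ and the tests of Lemma~\ref{lemTest}, he awards $\bb$ with probability $\chi_\delta(\xi-\hat\ba)$ and awards $\ba$ otherwise. This is an invariant WP rule. When $f$ is symmetric and $p=\frac12$, it selects the offer whose claim makes $\xi$ more likely and settles ties with a fair coin.

\begin{lemma}\label{lemAllowance}
Let $f$ be any density, and suppose that
\begin{equation}\label{eqCond}
\big(G+s(\delta)\big)\kappa_p(\delta)\le G\quad\text{whenever }s(\delta)>0 .
\end{equation}
Then $\ba^*=\theta-q\bd$, $\bb^*=\theta+p\bd$ is an equilibrium of the allowance rule, with gap $G$ and expected award $\theta$. If $0<p<1$ and the inequality in (\ref{eqCond}) is always strict, it is the only equilibrium, pure or mixed.
\end{lemma}
\begin{proof}
Put $D(\delta)=G-(G+s(\delta))\kappa_p(\delta)$. Then $D\ge0$, by (\ref{eqCond}) when $s(\delta)>0$ and by $0\le\kappa_p\le1$ otherwise. Note that $s(\bb-\ba)=G+s(\delta)$ for any pair of offers.

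Suppose Player II offers $\bb^*$ and Player I offers any $\ba$. Then $\delta=\ba^*-\ba$, and $\xi-\hat\ba=\eps+\delta$ has density $f_\delta$. Player I wins with probability $p\kappa_p(\delta)$, so
\begin{equation}\label{eqDevI}
K_\theta(\ba,\bb^*)=s(\bb^*)-\big(G+s(\delta)\big)p\kappa_p(\delta)=s(\theta)+pD(\ba^*-\ba).
\end{equation}
Suppose instead that Player I offers $\ba^*$ and Player II offers any $\bb$. Then $\delta=\bb-\bb^*$, and $\xi-\hat\ba$ has density $f$. Player II wins with probability $q\kappa_p(\delta)$, so
\begin{equation}\label{eqDevII}
K_\theta(\ba^*,\bb)=s(\theta)-qD(\bb-\bb^*).
\end{equation}
Since $D(0)=0$, the pair $(\ba^*,\bb^*)$ is an equilibrium. Its gap is $\|\bd\|_1=G$, and its expected award is $p\ba^*+q\bb^*=\theta$.

Under the additional hypotheses, Lemma~\ref{lemTest}(iii) shows that $D(\delta)>0$ for all $\delta\ne0$. Any equilibrium $(\mu,\nu)$ satisfies
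\[
K_\theta(\mu,\bb^*)\le K_\theta(\mu,\nu)\le K_\theta(\ba^*,\nu).
\]
By (\ref{eqDevI}) the left side is at least $s(\theta)$, and by (\ref{eqDevII}) the right side is at most $s(\theta)$. Equality forces $\mu$ to be concentrated at $\ba^*$ and $\nu$ at $\bb^*$.
\end{proof}

We can now state our main theorem.

\begin{theorem}\label{thmMain}
Let $n\ge1$, let $f$ be log-concave, and let $\Gamma$ be given by (\ref{eqGamma}).
\begin{enumerate}
\item[(a)] Every responsive procedure has gap at least $\Gamma$. In particular, so does every equilibrium, pure or mixed, of every invariant rule.
\item[(b)] For each $G\ge\Gamma$ there is an invariant WP rule which has, for every $\theta$, a pure equilibrium with gap $G$ and expected award $\theta$.
\item[(c)] If $f$ is symmetric, or $f$ is everywhere positive, or $G>\Gamma$, the rule in (b) can be chosen to have no other equilibrium.
\end{enumerate}
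Thus the least gap of a responsive procedure is exactly $\Gamma$, and a WP rule attains it.
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lemAllRules}. For (b) and (c), choose $p$ by Lemma~\ref{lemOneP}. If $t=s(\delta)>0$, then
\[
(G+t)\kappa_p(\delta)\le(G+t)e^{-t/G}<G,
\]
so Lemma~\ref{lemAllowance} applies.
\end{proof}

Among invariant WP rules, the allowance rules produce every attainable gap even when the prior is not log-concave.

\begin{theorem}\label{thmGeneral}
Let $f$ be any density with mean zero. A number $G$ is the gap of some equilibrium, pure or mixed, of some invariant WP rule if and only if $G>0$ and (\ref{eqCond}) holds for some $p\in[0,1]$. For symmetric $f$ this condition is
\[
G\ge\sup_{s(\delta)>0}s(\delta)\,\frac{1-\tau(\delta)}{\tau(\delta)} .
\]
\end{theorem}
\begin{proof}
Sufficiency is Lemma~\ref{lemAllowance}. For necessity, let $(\mu,\nu)$ be an equilibrium at $\theta=0$ with gap $G$ and value $v$. Put
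\[
l=E\min\{s(\ba),s(\bb)\},\qquad G_0=E|s(\bb-\ba)|\le G .
\]
Since $l\le v\le l+G_0$, we may choose $p$ with $v=l+qG_0$. Let $t=s(\delta)>0$ and define
\[
\chi(x)=\frac{E\,s\big(A(\ba,\bb+\delta,x,U)\big)-l}{G_0+t},
\]
where $\ba\sim\mu$ and $\bb\sim\nu$. The rule is WP, so $0\le\chi\le1$.

At $\theta=0$, the strategy $\mu$ holds the payment to at most $v$. At $\theta=\delta$, by invariance, the translate of $\nu$ by $\delta$ secures at least $v+t$. The errors of $\chi$ therefore satisfy
\[
\beta\le\frac{qG_0}{G_0+t},\qquad\alpha\le\frac{pG_0}{G_0+t}.
\]
By Lemma~\ref{lemTest}(i), $\kappa_p(\delta)\le G_0/(G_0+t)\le G/(G+t)$, which is (\ref{eqCond}). Also $G>0$, because $\kappa_p(\delta)>0$ for small $\delta$. For symmetric $f$ we have $\kappa_p\ge\kappa_{1/2}=1-\tau$, which gives the last statement.
\end{proof}

\section{Comparison with Issue-by-Issue and Euclidean Rules}\label{secCompare}
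Lemma~\ref{lemLower} also gives the exact limits of the familiar rules. We use the term IBI broadly, for any rule in which each $A_j$ depends on $\xi$ only through $\xi_j$. We call a WP rule a \emph{half-space rule} if, for each $\ba\ne\bb$ and each value of $U$, the set of $\xi$ at which $\ba$ is awarded agrees almost everywhere with a half-space, with $\R^n$ or with the empty set. This class includes the closest-offer rules for Euclidean, standardized and Mahalanobis distance. It also includes the rule that compares totals by $|s(x)-s(\xi)|$, with ties settled by a coin.

Let $f_{(j)}$ be the density of $\eps_j$, and let $g$ be the density of $s(\eps)$.

\begin{theorem}\label{thmClasses}
Let $f$ be log-concave.
\begin{enumerate}
\item[(a)] The least gap of a responsive procedure with an IBI rule is $\sum_j1/\|f_{(j)}\|_\infty$.
\item[(b)] If $f$ is symmetric, the least gap of a responsive procedure with a half-space rule is $1/g(0)$.
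\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $h_j=1/\|f_{(j)}\|_\infty$. The marginals are log-concave, so by Lemma~\ref{lemJ}, moving $\theta$ by $th$ changes $EA_j$ by at most $|t||b_j-a_j|$. Lemma~\ref{lemLower} with $N(x)=\|x\|_1$ gives the lower bound. To attain it, apply the one-issue rule of Theorem~\ref{thmMain} to each issue.

(b) We use a theorem of Ball~\citeyearpar{ball1988}, which extends one of Busemann: if $F$ is a symmetric log-concave density on $\R^2$, then $x\mapsto\big(\int_\R F(rx)\,dr\big)^{-1}$, with value $0$ at $x=0$, is a norm.

For $u\ne0$ let $g_u$ be the log-concave density of $u\cdot\eps$, which is largest at $0$. Let $F$ be the marginal of $f$ on a plane containing $u$, and let $u'$ be $u$ turned through a right angle in that plane. Then $g_u(0)=\int_\R F(ru')\,dr$. Hence $u\mapsto1/g_u(0)$ is a norm on every plane, and so on $\R^n$. (For $n=1$ this is immediate.) A supporting functional at $\one$ gives a vector $h$ with
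\[
s(h)=1/g(0),\qquad|h\cdot u|\,g_u(0)\le1\quad\text{for all }u\ne0 .
\]
Moving $\theta$ by $th$ changes the probability of a half-space with normal $u$ by at most $|t||h\cdot u|g_u(0)\le|t|$. So (\ref{eqSens}) holds with $N(x)=|s(x)|\le\|x\|_1$, and the gap is at least $1/g(0)$.

The rule that compares totals attains this bound, as in \citet{brams1983}. Put $G=1/g(0)$ and take the offers $\theta\mp G\one/(2n)$. Consider a deviation that changes $s(\bb-\ba)$ to $G+t$. It cannot profit if $G+t\le0$. Otherwise it wins with probability
\[
P\big(s(\eps)<-t/2\big)\le\tfrac12e^{-t/G},
\]
because the distribution function of $s(\eps)$ is log-concave and its logarithm has slope $2/G$ at $0$. The deviator's expected gain over the opposing offer is thus at most $\frac12(G+t)e^{-t/G}\le G/2$, and he obtains $G/2$ by not deviating.
\end{proof}

If the issues are independent and identically distributed, averaging $h$ over permutations preserves $s(h)$ and does not increase $J(h)$. In that case
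\begin{equation}\label{eqIID}
\Gamma=n/J(\one).
\end{equation}
For $N(0,\Sigma)$, Lemma~\ref{lemJ} gives $J(h)=\sqrt{h^T\Sigma^{-1}h/(2\pi)}$. For independent Laplace issues, $2J(\one)$ is the mean absolute value of a sum of $n$ random signs. For the uniform prior on $[-1,1]^n$, we have $1-\tau(\delta)=\prod_j(1-|\delta_j|/2)_+$, so $J(h)=\|h\|_1/2$. With the central limit theorem and its local form, we obtain the following least gaps.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c}
Prior & IBI rules & Half-space rules & All rules\\ \hline
$N(0,\Sigma)$ & $\sum_j\sqrt{2\pi\Sigma_{jj}}$ & $\sqrt{2\pi\one^T\Sigma\one}$ & $\sqrt{2\pi\one^T\Sigma\one}$\\
Laplace, $2^{-n}e^{-\|x\|_1}$ & $2n$ & $\sim\sqrt{4\pi n}$ & $\sim\sqrt{2\pi n}$\\
Uniform on $[-1,1]^n$ & $2n$ & $\sim\sqrt{2\pi n/3}$ & $2$
\end{tabular}
\end{center}
The equilibrium of Powers~\citeyearpar{powers2015} for two positively correlated normal issues has gap $\sqrt{2\pi\one^T\Sigma\one}$, so no responsive procedure improves on it. The last row shows that for other priors, half-space rules can miss the optimum by an unbounded factor.

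\section{Asymptotic Optimality of a Distance Criterion}
The allowance rule adjusts the offers before comparing them. We now show that, for many independent issues with a regular prior, the arbiter can dispense with the adjustment. Throughout this section
\begin{equation}\label{eqV}
f(x)=\prod_{j=1}^ne^{-V(x_j)},\qquad V\in C^3\text{ even},\quad0<m\le V''\le M,\quad|V'''|\le M,
\end{equation}
where $V$ does not depend on $n$. Let $\sigma^2$ be the variance of $\eps_1$, and let $\FI=EV'(\eps_1)^2=EV''(\eps_1)$ be its Fisher information. The \textbf{$V$-rule} awards the offer $x$ for which $\sum_jV(\xi_j-x_j)$ is smaller. This measure of distance need not be a metric. By strict convexity of $V$, distinct offers tie with probability zero.

In the proofs we take $\theta=0$ and choose the unit of money so that $\FI=1$. Put $\be=\one/\sqrt n$ and $c=\sqrt{\pi/2}$, and define
\begin{gather*}
S(\ba,\bb)=\sum_j\big[V(\eps_j-b_j)-V(\eps_j-a_j)\big],\qquad\varphi(y)=Ee^{\ii yS},\\
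W(\ba,\bb)=P(S>0),\qquad H(\ba,\bb)=\be\cdot(\bb-\ba)\,W(\ba,\bb).
\end{gather*}
Then $K_0(\ba,\bb)=\sqrt n\,\big(\be\cdot\bb-H(\ba,\bb)\big)$, so Player I seeks to maximize $H$. Since $EV'(\eps_1)=0$ and the $j$th term of $S$ is an $M|b_j-a_j|$-Lipschitz function of $\eps_j$,
\begin{equation}\label{eqMoments}
-\tfrac M2|\ba|^2\le ES\le\tfrac M2|\bb|^2-\tfrac m2|\ba|^2,\qquad\operatorname{Var}S\le M^2\sigma^2|\bb-\ba|^2 .
\end{equation}
We write $\varphi^\circ,W^\circ,H^\circ$ for the same functions under the standard normal prior. In that case $S$ is normal with mean $(|\bb|^2-|\ba|^2)/2$ and variance $|\bb-\ba|^2$. The symbol $\partial_\bu$ denotes differentiation in $\ba$ along a unit vector $\bu$, and $\Phi$ is the standard normal distribution function. Vectors may depend on $n$, but constants $C,C'$ do not.

We begin with the normal game, whose two-issue case is treated by Powers~\citeyearpar{powers2015}.

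\begin{lemma}\label{lemNormal}
Let $\bb=c\be$, $x=\be\cdot(\bb-\ba)$ and $r=|\bb-\ba|>0$. Then $H^\circ=x\,\Phi(cx/r-r/2)$. On $0<x\le r$ this function has maximum $c$, attained only at $x=r=2c$. At $\ba=-c\be$ we have $\partial_\bu^2H^\circ=-1/(2c)$ for every $\bu$.
\end{lemma}
\begin{proof}
The formula follows from $|\bb|^2-|\ba|^2=2cx-r^2$. For fixed $x>0$ it is strictly decreasing in $r$. At $r=x$ it equals $x\Phi(c-x/2)$, which is strictly log-concave and is stationary at $x=2c$ because $\Phi'(0)=1/(2c)$.

Now write $\bb-\ba=(2c+t)\be+z$ with $z\perp\be$. Up to terms of third order, $cx/r-r/2=-t/2-|z|^2/(4c)$, and hence $H^\circ=c-(t^2+|z|^2)/(4c)$.
\end{proof}

To find an exact equilibrium we need a normal approximation that includes two derivatives.

\begin{lemma}\label{lemCF}
Suppose that $|\ba|$ and $|\bb|$ are bounded and $\|\ba\|_\infty+\|\bb\|_\infty\to0$ as $n\to\infty$. Then $\partial_\bu^k(\varphi-\varphi^\circ)(y)\to0$ for each fixed $y$ and $k=0,1,2$.
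\end{lemma}
\begin{proof}
As a function of two real variables $a,b$, the expectation $E\exp\big(\ii y[V(\eps_1-b)-V(\eps_1-a)]\big)$ is $C^2$ and equals $1$ at the origin. Since $EV'=0$ and $EV'^2=EV''=1$, its logarithm near the origin is
\[
\tfrac{\ii y}2(b^2-a^2)-\tfrac{y^2}2(b-a)^2+R(a,b),
\]
where $R=o(a^2+b^2)$, $R_a=o(|a|+|b|)$ and $R_{aa}=o(1)$. Thus $\varphi=\varphi^\circ\exp\sum_jR(a_j,b_j)$. The sum in the exponent tends to zero. So do its derivatives $\sum_ju_jR_a(a_j,b_j)$, by the Cauchy--Schwarz inequality, and $\sum_ju_j^2R_{aa}(a_j,b_j)$.
\end{proof}

\begin{lemma}\label{lemSmooth}
For $n\ge20$, on the set where $|\ba+c\be|<c/4$ and $|\bb-c\be|<c/4$, the function $W$ has two derivatives in $\ba$ that are continuous in $(\ba,\bb)$. If $(\ba,\bb)$ lies in this set and $\|\ba\|_\infty+\|\bb\|_\infty\to0$, then $\partial_\bu^k(W-W^\circ)\to0$ for $k=0,1,2$.
\end{lemma}
\begin{proof}
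Since $S$ is integrable and has no atoms, the inversion formula of Gil-Pelaez~\citeyearpar{gilpelaez1951} gives
\[
W=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(y)}y\,dy .
\]
By Lemma~\ref{lemCF} and dominated convergence, it suffices to bound $|\operatorname{Im}\partial_\bu^k\varphi(y)|/y$ by one integrable function of $y$. The argument covers $\varphi^\circ$ as a special case.

Call an index $j$ \emph{good} if $b_j-a_j\ge c/\sqrt n$. Since $|\bb-\ba-2c\be|<c/2$, at most $n/4$ indices are not good. For good $j$, the $j$th term of $S$ is $-(b_j-a_j)w(\eps_j)$, where $w(x)$ is the average of $V'(x-z)$ over $z\in[a_j,b_j]$. We have $w'\ge m$ and $|w''|\le M$. Integration by parts shows that $\zeta(r)=Ee^{\ii rw(\eps_j)}$ satisfies
\[
|\zeta(r)|\le\frac1{|r|}\int\big|(e^{-V}/w')'\big|\le\frac C{|r|}.
\]
For $0<|r|<2C$ we use Cram\'er's doubling argument. Every characteristic function satisfies $1-|\zeta(2r)|^2\le4(1-|\zeta(r)|^2)$. Doubling $r$ until its modulus lies in $[2C,4C)$ yields $1-|\zeta(r)|^2\ge3r^2/(64C^2)$. The two estimates give $|\zeta(r)|^2\le(1+\eta r^2)^{-1}$ for all $r$, with $\eta=3/(64C^2)$.

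Partition the indices into three blocks, each with at least $n/5$ good indices. The part of $S$ coming from any one block has a characteristic function of modulus at most
\[
(1+\eta c^2y^2/n)^{-n/10}\le(1+\eta c^2y^2/20)^{-2}=:B(y).
\]
With $S'=\sum_ju_jV'(\eps_j-a_j)$ and $S''=-\sum_ju_j^2V''(\eps_j-a_j)$, we have
\[
\partial_\bu\varphi=\ii yE[S'e^{\ii yS}],\qquad\partial_\bu^2\varphi=E\big[(\ii yS''-y^2S'^2)e^{\ii yS}\big].
\]
Split $S'$ and $S''$ by blocks and expand. Each part of $S'$ has mean at most $M|\ba|$ in modulus and variance at most $M^2\sigma^2$. Each part of $S''$ is bounded by $M$. In every resulting term, the factor multiplying $e^{\ii yS}$ involves at most two blocks, so by independence the remaining block contributes a factor of modulus at most $B(y)$. Hence $|\partial_\bu^k\varphi(y)|/y\le C'(1+y)B(y)$ for $k=1,2$. For $k=0$ we use $|\operatorname{Im}\varphi(y)|/y\le\min\{E|S|,B(y)/y\}$ together with (\ref{eqMoments}).
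\end{proof}

This yields a local equilibrium.

\begin{lemma}\label{lemLocal}
There are numbers $c_n\to c$ such that, for large $n$, the function $H(\cdot,c_n\be)$ has value $c_n$ and gradient zero at $-c_n\be$. Moreover $\partial_\bu^2H(\ba,c_n\be)\to-1/(2c)$ whenever $|\ba+c\be|\to0$.
\end{lemma}
\begin{proof}
By symmetry $W(-\gamma\be,\gamma\be)=\frac12$ for $\gamma>0$. For $|\gamma-c|<c/4$, Lemma~\ref{lemSmooth} shows that
\[
\partial_\be H(-\gamma\be,\gamma\be)=-\tfrac12+2\gamma\,\partial_\be W(-\gamma\be,\gamma\be)
\]
is continuous in $\gamma$ and tends to $-\frac12+\gamma/(2c)$. It therefore has zeros $c_n\to c$. The gradient at such a point is invariant under permutations of the issues, so it is a multiple of $\be$ and must vanish.

For the last assertion, Lemma~\ref{lemSmooth} lets us replace $H$ by $H^\circ$. The value of $\partial_\bu^2H^\circ$ depends only on the inner products of $\ba,\bb,\be,\bu$, so we may regard these vectors as lying in $\R^4$. Continuity and Lemma~\ref{lemNormal} then give the limit.
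\end{proof}

The normal approximation does not cover an offer that is extreme on a few issues. Such offers are a traditional worry about WP arbitration, and we must exclude them to pass from local to global optimality. The next proof shows that in the limit they add nothing to the value of a package and can only lower its chance of winning.

\begin{lemma}\label{lemGlobal}
Let $\bb=c_n\be$. If $H(\ba,\bb)\ge c_n$ along a sequence $n\to\infty$, then $|\ba+c\be|\to0$ along that sequence.
\end{lemma}
\begin{proof}
By (\ref{eqMoments}) and Chebyshev's inequality, $W\le C/|\ba|^2$ and so $H\le C'/|\ba|$ when $|\ba|$ is large. Thus $|\ba|$ is bounded.

Only $O(\sqrt n)$ indices have $|a_j|>n^{-1/4}$. Write $\ba=\ba'+\ba''$ and $\bb=\bb'+\bb''$, where $\ba'',\bb''$ are the parts supported on these indices. Then $|\bb''|\to0$, and $\be\cdot\ba''\to0$ by the Cauchy--Schwarz inequality. We have
\[
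S(\ba,\bb)=S(\ba',\bb')+S(\ba'',0)+S(0,\bb'').
\]
The first two terms are independent. By (\ref{eqMoments}), the second is bounded in $L^2$ and the third tends to zero in $L^2$.

Given any subsequence, pass to a further one along which $\be\cdot(\bb'-\ba')\to x$, $|\bb'-\ba'|\to r$, and $S(\ba'',0)$ converges in distribution to some $T$. Since $H\ge c_n$, we have $r\ge x\ge c$. By Lemma~\ref{lemCF}, $S(\ba',\bb')$ converges in distribution to a normal variable $Z$ with mean $cx-r^2/2$ and variance $r^2$. With $Z$ and $T$ independent, it follows that
\begin{equation}\label{eqLimit}
c\le x\,P(Z+T>0).
\end{equation}

The variable $\Lambda=S(\ba'',0)=\log\big(f(\eps-\ba'')/f(\eps)\big)$ changes sign under the substitution $\eps\mapsto\ba''-\eps$. So $E\,F(-\Lambda)=E[F(\Lambda)e^\Lambda]$ for every continuous $F$ of compact support. This identity passes to the limit and gives $P(-T\in dt)=e^tP(T\in dt)$. If $\psi$ is the density of $Z$, we obtain
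\[
P(Z+T>0)-P(Z>0)=\int_{(0,\infty)}\int_0^t\big[\psi(-y)-e^t\psi(y)\big]\,dy\;P(T\in dt).
\]
For $0<y\le t$ we have $\psi(-y)/\psi(y)=e^{(1-2cx/r^2)y}<e^t$. Hence $P(Z+T>0)\le P(Z>0)$. Equality requires $P(T>0)=0$, and then $T=0$ almost surely by the identity above.

Since $P(Z>0)=\Phi(cx/r-r/2)$, inequality (\ref{eqLimit}) and Lemma~\ref{lemNormal} force $T=0$ and $x=r=2c$. The $L^2$ bound then gives $E\Lambda\to0$, while $E\Lambda\le-m|\ba''|^2/2$ by (\ref{eqMoments}). So $|\ba''|\to0$. Also
\[
|\bb'-\ba'-2c\be|^2\to r^2-4cx+4c^2=0 .
\]
Together these give $|\ba+c\be|\to0$. The subsequence was arbitrary, so the lemma follows.
\end{proof}

\begin{theorem}\label{thmDistance}
Assume (\ref{eqV}). For all sufficiently large $n$, the $V$-rule has exactly one equilibrium, and it is pure. Its gap $G_n$ satisfies
\[
G_n\sim\Gamma\sim\sqrt{2\pi n/\FI}\qquad\text{as }n\to\infty .
\]
\end{theorem}
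\begin{proof}
Let $\bb^*=c_n\be$. Suppose that for infinitely many $n$ some $\ba\ne-\bb^*$ has $H(\ba,\bb^*)\ge c_n$. By Lemma~\ref{lemGlobal}, $|\ba+c\be|\to0$. The gradient vanishes at $-\bb^*$, so Taylor's theorem gives a point of the segment from $-\bb^*$ to $\ba$ at which the second derivative of $H(\cdot,\bb^*)$ along the segment is non-negative. This contradicts Lemma~\ref{lemLocal}.

For large $n$, therefore, $K_0(\ba,\bb^*)>0=K_0(-\bb^*,\bb^*)$ for all $\ba\ne-\bb^*$. By symmetry $K_0(-\bb^*,\bb)=-K_0(-\bb,\bb^*)<0$ for all $\bb\ne\bb^*$. Thus $(-\bb^*,\bb^*)$ is an equilibrium, and it is the only one by the argument of Lemma~\ref{lemAllowance}. Its gap is $2c_n\sqrt n\sim\sqrt{2\pi n}$. By (\ref{eqIID}), Lemma~\ref{lemJ} and the central limit theorem,
\[
\Gamma=\frac{2n}{E\big|\sum_jV'(\eps_j)\big|}\sim\sqrt{2\pi n}.
\]
Restoring the unit of money divides both quantities by $\sqrt{\FI}$.
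\end{proof}

By Theorem~\ref{thmClasses}, the best half-space rule for the same prior has gap $1/g(0)\sim\sigma\sqrt{2\pi n}$. The Cram\'er--Rao inequality says that $\sigma^2\FI\ge1$, with equality only for a normal density. Within the family (\ref{eqV}), Euclidean distance is therefore asymptotically optimal exactly when the prior is normal.

\section{Conclusions}
We have treated the convergence of final offers as a problem of design in the zero-sum model with risk-neutral players and additive quantitative issues. For every log-concave prior, the least gap of a responsive procedure whose award lies between the offers is $\Gamma$. A whole-package rule attains it, with an expected award equal to the expected fair settlement on every issue. The power to compromise, or to combine parts of the two offers, is thus of no help in bringing the offers together. Every larger gap is attainable as well, so a designer who wants a riskier award in order to encourage settlement can have one, with variance $pqG^2$, from the same family of rules.

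The optimal rule requires an arbiter who knows the shape of the prior and is committed in advance. We have not determined how much is lost without these assumptions. Nor have we treated players who value the issues differently, are averse to risk, or hold private information. It would also be interesting to know for which priors a closest-offer rule attains $\Gamma$ exactly with a fixed number of issues.

\end{document}
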